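# The Possible Iteration Complexities of Branch-and-Bound for a Class of Fractional Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper classifies the complexity exponents of the branch-and-bound algorithm of Qiu, Zhu, and Yin, which maximizes a sum of products of ratios of affine functions over a polytope in $\mathbb R^N$. We assume that the affine functions are positive on the initial rectangle and that some denominator is nonconstant on each edge of the polytope. The maximizers may be arbitrarily degenerate. For each fixed instance, as the tolerance $\varepsilon$ tends to zero, the number of iterations is $O(\ln(1/\varepsilon))$, or has exact order $\varepsilon^{-(1/2-1/n)}$ for an integer $n\ge3$, or has exact order $\varepsilon^{-\alpha}\ln^\beta(1/\varepsilon)$ for a rational $\alpha\in[1/2,N/2]$ and an integer $\beta\ge0$. For $N\ge3$, every one of these powers of $1/\varepsilon$ occurs. The same restrictions hold for any real-analytic objective on a polytope, bounded by $\alpha$BB relaxations with fixed positive parameters. If the denominator gradients span $\mathbb R^N$ and the exponent is positive, no branching or range reduction rule based on the same relaxations saves more than a constant factor.

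## 1. Introduction

We study the fractional programming problem

$$
(\mathrm{FP}):\qquad \max\ g(x)=\sum_{j=1}^p\prod_{i=1}^m\frac{f_{ji}(x)}{h_{ji}(x)}\qquad\text{s.t. } x\in D. \tag{1}
$$

Here $D\subset\mathbb R^N$ is a nonempty polytope, and the affine functions $f_{ji},h_{ji}$ are positive on a full-dimensional rectangle $X^0\supseteq D$. The problem includes sums of linear ratios and linear multiplicative programs with positive factors.

Many global algorithms are available for (FP) and its special cases [1–5]. Qiu, Zhu, and Yin [1] combined a logarithmic–exponential linearization with longest-edge bisection and asked how many iterations the resulting algorithm needs. Their Theorem 5 states a bound of order $\ln(1/\varepsilon)$. Its proof bounds the depth of the search tree rather than its size, and Example 1 below shows that the bound fails even for $N=1$.

The accumulation of rectangles near a maximizer is known as the cluster problem. Du and Kearfott [6], Wechsung et al. [7], and Kannan and Barton [8] estimated it under local growth conditions. Perevozchikov [9] and Munos [10] bounded the work of partition methods by covering near-optimal sets. Hansen et al. [11], Bachoc et al. [12], and Zhao [13] gave instance-dependent bounds for certified Lipschitz optimization. To our knowledge, it has not been determined which rates can actually occur.

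The purpose of this paper is to answer that question under one assumption:

**(E)** On every edge of $D$, at least one denominator is nonconstant.

We prove that the number $T(\varepsilon)$ of iterations on a fixed instance satisfies exactly one of the following:

$$
\begin{aligned}
T(\varepsilon)&=O(\ln(1/\varepsilon));\\
T(\varepsilon)&=\Theta(\varepsilon^{-(1/2-1/n)}), && n=3,4,5,\dots;\\
T(\varepsilon)&=\Theta(\varepsilon^{-\alpha}\ln^\beta(1/\varepsilon)), && \alpha\in\mathbb Q\cap[\tfrac12,\tfrac N2],\quad \beta\in\{0,\dots,N-1\}.
\end{aligned}\tag{2}
$$

Conversely, for $N\ge3$, every power of $1/\varepsilon$ in this list is attained. The exponents therefore form the discrete series $0,\frac16,\frac14,\frac3{10},\frac13,\dots$ below $1/2$, and they fill the rationals from $1/2$ to $N/2$. For instance, the order $\varepsilon^{-1/5}$ is impossible under (E), whatever the numbers of variables, ratios, and constraints.

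Two classical sources of ideas are used. First, the power law of Section 3 combines the covering arguments of [9, 10, 12] with the computation of sublevel volumes by resolution of singularities [14–16]. Second, Arnold [17] found the numbers $1/2-1/n$, with $n$ a Coxeter number, as the indices of oscillatory integrals at simple critical points. His result does not apply here, because our maximizers need not be simple critical points and may lie in arbitrary polyhedral corners. The main new step is to show that an exponent below $1/2$ is always produced on a face along which the Hessian has a kernel of dimension at most two. We then use the Newton polygon, in the manner of Varchenko [18].

Section 2 estimates the error of the relaxation. Section 3 expresses the number of iterations through the geometry of the instance. Section 4 classifies the exponents. Section 5 gives examples, and Section 6 concludes.

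## 2. Error of the Linearizing Technique

We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ for $A\lesssim B\lesssim A$. Constants may depend on the instance and on objects fixed in an argument, but not on the rectangle or on the small parameter. For a rectangle $X\subseteq X^0$, let $|X|$ be its longest edge length. For an affine function $\ell$, let $[\ell^l,\ell^u]$ be its range on $X$.

The relaxation of [1] starts from $g=\sum_je^{\psi_j}$, where $\psi_j=\sum_i(\ln f_{ji}-\ln h_{ji})$. Replace $\ln h_{ji}$ by its secant over $[h_{ji}^l,h_{ji}^u]$. Replace $\ln f_{ji}$ by the tangent parallel to its secant over $[f_{ji}^l,f_{ji}^u]$. This gives an affine function $\varphi_j\ge\psi_j$ on $X$. Now replace $e^{\varphi_j}$ by its secant over $[\varphi_j^l,\varphi_j^u]$ and sum over $j$, obtaining an affine function $U_X$. Constant terms are left unchanged throughout. The linear relaxation problem is

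$$
(\mathrm{LRP}):\qquad UB(X)=\max\{U_X(x):x\in X\cap D\}.
$$

**Theorem 1.** *Let $\mathcal L$ be the family of denominators. For all rectangles $X\subseteq X^0$ and all $x\in X$,*

$$
\sum_{\ell\in\mathcal L}(\ell(x)-\ell^l)(\ell^u-\ell(x))\ \lesssim\ U_X(x)-g(x)\ \lesssim\ |X|^2. \tag{3}
$$

*Proof.* The secant of a function $\Psi$ over $[l,u]$ differs from $\Psi(s)$ by $\frac12\Psi''(\zeta)(s-l)(u-s)$ for some $\zeta\in[l,u]$. All $f_{ji},h_{ji}$ take values in a fixed compact subset of $(0,\infty)$, and each point of tangency lies in $[f_{ji}^l,f_{ji}^u]$. Hence

$$
\sum_i(h_{ji}-h_{ji}^l)(h_{ji}^u-h_{ji})\lesssim\varphi_j-\psi_j\lesssim|X|^2 .
$$

The values of $\varphi_j$ on $X$ and its gradient are uniformly bounded. Thus $e^{\varphi_j}-e^{\psi_j}\asymp\varphi_j-\psi_j$, and the last secant adds an error between $0$ and $O(|X|^2)$. Summing over $j$ gives (3). □

Up to and including Theorem 4, we use only the following **standing assumptions**: $g$ is real-analytic near $X^0$, the functions $U_X$ are continuous and satisfy (3) for a finite family $\mathcal L$ of affine functions, and some member of $\mathcal L$ is nonconstant on each edge of $D$. They also hold for the $\alpha$BB relaxation [19] of any analytic objective with fixed positive parameters, where $\mathcal L$ consists of the coordinates.

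## 3. Algorithm and Its Number of Iterations

### 3.1. The Branch-and-Bound Algorithm

The algorithm of [1] has the following form.

*Step 1.* Solve (LRP) on $X^0$, let $LB$ be the value of $g$ at the solution, and make $X^0$ active.

*Step 2.* Stop if no active rectangle has $UB(X)>LB+\varepsilon$. Otherwise, take an active rectangle with largest $UB$ and replace it by the two halves obtained by bisecting a longest edge. Ties are broken arbitrarily.

*Step 3.* Solve (LRP) on both halves. Update $LB$ using their solutions and, optionally, other feasible points. Discard any half that misses $D$ or has $UB\le LB$. Return to Step 2.

Let $T(\varepsilon)$ be the number of bisections. The ratio of longest to shortest edge of a generated rectangle never exceeds the larger of $2$ and its value for $X^0$. Along each branch, $|X|$ is halved within $N$ bisections.

### 3.2. Iteration Analysis

Let $g^*=\max_Dg$ and $\Delta=g^*-g$. Let $M(\rho)$ be the least number of balls of radius $\rho$ covering

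$$
S(\rho)=\{x\in D:\Delta(x)\le\rho^2\}.
$$

For a face $F$ of $D$, including $D$ itself, let $\partial F$ be its relative boundary and let $V_F(t)$ be the $(\dim F)$-dimensional volume of $\{x\in F:\Delta(x)\le t\}$. For vertices we use counting measure.

**Lemma 1.** *There is a constant $K$ with the following property. For every $x\in S(\rho)$, some face $G$ contains a ball of radius $\rho$ in $\operatorname{aff}G$ that lies within distance $K\rho$ of $x$ and on which $\Delta\le K^2\rho^2$. If $x$ lies in a face $F$ and within distance $\rho$ of $\partial F$, then $G$ can be chosen to be a proper face of $F$.*

*Proof.* Let $L$ bound the Hessian of $\Delta$ on $X^0$. If $x\pm v\in D$, then $\Delta(x-v)\ge0$ gives

$$
\Delta(x+v)\le2\Delta(x)+L|v|^2. \tag{4}
$$

Start with a face $F\ni x$. If $F$ is a vertex or $\operatorname{dist}(x,\partial F)>\rho$, take the ball about $x$ and apply (4). Otherwise, let $x+v$ be a nearest point of $\partial F$. Then $x-v\in F$, so (4) applies, and we repeat the argument at $x+v$ in a proper face. There are at most $N$ repetitions. □

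We use Hironaka's theorem [20] in the following form; see [16, Theorem 2.2 and Corollary 2.3]. *Given finitely many nonzero analytic functions near a point of $\mathbb R^d$, there is a proper analytic map from a $d$-dimensional manifold onto a neighborhood of that point which is an isomorphism off the zero set of their product. In suitable local coordinates, the pulled-back functions and the Jacobian determinant are monomials times nonvanishing analytic functions.*

Let $F$ be a face of dimension $d\ge1$ that contains a maximizer and on which $\Delta\not\equiv0$. In $\operatorname{aff}F$, write $F=\{z_i\ge0\text{ for all }i\}$, with affine $z_i$ normalized so that $\operatorname{dist}(x,\partial F)=\min_iz_i(x)$ on $F$. Apply the theorem to $\Delta$ and the $z_i$ near every point of $F$, and keep the coordinate orthants on which all $z_i$ are positive.

By compactness, $F$ is covered up to a null set by the images of finitely many *charts* $\pi:[0,1]^d\to F$. Each is injective on $(0,1]^d$ and, after shrinking and rescaling, is given by power series converging absolutely near the closed unit polydisc. In multi-index notation,

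$$
\Delta\circ\pi\asymp u^B,\qquad z_i\circ\pi\asymp u^{C_i},\qquad|\det D\pi|\asymp u^{A-\mathbf 1}. \tag{5}
$$

The substitution $u_j=e^{-\tau_j}$ shows that

$$
\int_{u^B\le t}u^{A-\mathbf 1}du\asymp t^\lambda\ln^{|J|-1}(1/t),
$$

where $\lambda=\min_jA_j/B_j$ and $J$ is the set of minimizing indices. Charts with $B=0$ do not contribute for small $t$. Consequently,

$$
V_F(t)\asymp t^{\lambda_F}\ln^{\beta_F}(1/t),\qquad\lambda_F\in\mathbb Q_{>0},\quad\beta_F\in\{0,\dots,d-1\}. \tag{6}
$$

The number $\lambda_F$ is the real log canonical threshold of $\Delta$ on $F$ [15, 16]. If $\Delta\equiv0$ on a face $F$, put $\lambda_F=\beta_F=0$. Define

$$
(\alpha,\beta)=\operatorname*{lex\,max}_{F}\left(\frac{\dim F}2-\lambda_F,\ \beta_F\right), \tag{7}
$$

where $F$ ranges over the faces containing a maximizer.

**Lemma 2.** *We have $M(\rho)\asymp\rho^{-2\alpha}\ln^\beta(1/\rho)$. In particular, $0\le\alpha\le N/2$.*

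*Proof.* Clearly $M(\rho)\gtrsim\rho^{-\dim F}V_F(\rho^2)$ for every face $F$. Conversely, choose a maximal $3K\rho$-separated subset of $S(\rho)$. It has $\gtrsim M(\rho)$ points, and their balls from Lemma 1 are disjoint. At most $O(\rho^{-\dim G}V_G(K^2\rho^2))$ of these balls belong to a given face $G$. Now apply (6). Finally, $M(\rho)\ge1$ gives $\alpha\ge0$. □

**Theorem 2.** *Under the standing assumptions, $T(\varepsilon)\asymp\varepsilon^{-\alpha}\ln^\beta(1/\varepsilon)$ if $\alpha>0$, and $T(\varepsilon)=O(\ln(1/\varepsilon))$ if $\alpha=\beta=0$.*

*Proof.* Suppose that $X$ is bisected, and let $x_X$ solve its relaxation. We have $UB(X)\ge g^*$, since either a maximizer lies in an active rectangle or already $LB=g^*$. Also $g(x_X)\le LB<UB(X)-\varepsilon$. By (3),

$$
\varepsilon\lesssim|X|^2,\qquad\Delta(x_X)\lesssim|X|^2 .
$$

Generated rectangles with $\rho/2<|X|\le\rho$ have volume $\gtrsim\rho^N$, and each point is interior to at most $N$ of them. Thus only $O(1)$ of them meet a ball of radius $O(\rho)$, and $O(M(C\rho))$ of them are bisected. Summing over dyadic $\rho\gtrsim\sqrt\varepsilon$ proves both upper bounds.

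For the lower bound, the $T(\varepsilon)+1$ leaves of the final tree cover $X^0$, and each satisfies

$$
U_X-g\le\Delta+\varepsilon\quad\text{on }X\cap D. \tag{8}
$$

Put $\rho=\sqrt\varepsilon$ and take the balls from the proof of Lemma 2. All but $O(1)$ have positive dimension. We claim that each such ball meets a leaf with $|X|\le\Lambda\rho$, for a large constant $\Lambda$.

Suppose not. The leaves have disjoint interiors and bounded edge ratios, so only $O(1)$ of them meet the ball, uniformly in $\Lambda\ge1$. One leaf $X$ therefore contains a fixed fraction of the ball's volume. The face containing the ball has an edge, so some $\ell\in\mathcal L$ is nonconstant on it. Hence at some point of the ball in $X$, the value of $\ell$ is at distance $\gtrsim\rho$ from both $\ell^l$ and $\ell^u$. Since $\ell^u-\ell^l\gtrsim\Lambda\rho$, (3) gives $U_X-g\gtrsim\Lambda\rho^2$ there. For large $\Lambda$, this contradicts (8).

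A leaf with $|X|\le\Lambda\rho$ meets only $O(1)$ of the balls. Thus $M(\sqrt\varepsilon)\lesssim T(\varepsilon)+1$. □

Call a finite family of rectangles in $X^0$ an *$\varepsilon$-certificate* if every $x\in D$ lies in some member $X$ with $U_X(x)\le g^*+\varepsilon$. Any method that excludes feasible points only by comparing the functions $U_X$ with its incumbent produces such a family. This allows arbitrary branching, node selection, and range reduction based on $U_X$.

**Theorem 3.** *If the gradients of $\mathcal L$ span $\mathbb R^N$, every $\varepsilon$-certificate has $\gtrsim\varepsilon^{-\alpha}\ln^\beta(1/\varepsilon)$ members.*

*Proof.* Let $F$ attain (7). We may assume $d=\dim F\ge1$. Choose $\ell_1,\dots,\ell_d\in\mathcal L$ that are coordinates on $F$. On the part of $F$ certified by one rectangle, (3) and the arithmetic–geometric mean inequality give

$$
(\Delta+\varepsilon)^{-d/2}\lesssim\prod_{i=1}^d\big[(\ell_i-\ell_i^l)(\ell_i^u-\ell_i)\big]^{-1/2}.
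$$

The integral $\int_l^u[(s-l)(u-s)]^{-1/2}ds$ is finite and independent of $l<u$. So each member contributes $O(1)$ to $\int_F(\Delta+\varepsilon)^{-d/2}$. This integral is at least $(2\varepsilon)^{-d/2}V_F(\varepsilon)$. □

## 4. Possible Computational Complexities of the Algorithm

We will repeatedly use the following consequence of Lemma 2. Suppose that, for all small $r$, a subset of $D$ on which $\Delta\lesssim r^b$ has an image of volume $\gtrsim r^\kappa$ under a fixed affine map to $\mathbb R^k$. Then $M(Cr^{b/2})\gtrsim r^{\kappa-kb/2}$, so

$$
\alpha\ge\frac k2-\frac\kappa b. \tag{9}
$$

### 4.1. A Family of Near-Optimal Arcs

Assume $\alpha<1/2$. The set of maximizers is finite. Otherwise, being compact and semianalytic, it would contain an arc by the curve selection lemma [21], and this would give $M(\rho)\gtrsim1/\rho$.

Let $F$ be a face of least dimension $d$ attaining (7). If $d=0$, then $\alpha=\beta=0$. Suppose $d\ge1$, and put $\lambda=d/2-\alpha$. From now on, all derivatives are taken in $\operatorname{aff}F$.

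We choose the charts near each point $x^*\in F$ with some additional care. Take a neighborhood containing no maximizer other than possibly $x^*$. Use orthonormal coordinates centered at $x^*$ and adapted to $W\oplus W^\perp$, where

$$
H=\nabla^2\Delta(x^*),\qquad W=\ker H .
$$

Include $|x-x^*|^2$ among the resolved functions, so that it becomes $u^{2\nu}$ times a unit. Every coordinate is then divisible by $u^\nu$, and one quotient is nonzero at $u=0$. After shrinking, each chart therefore has a signed coordinate $y$ such that $y\circ\pi$ is $u^\nu$ times a positive analytic function, and $y\asymp|x-x^*|$ on the image.

Fix a chart with $\min_jA_j/B_j=\lambda$ and $|J|=\beta+1$. For $j\in J$, the function $\Delta\circ\pi$ vanishes on $u_j=0$. Hence $x^*$ is a maximizer and $\nu_j>0$. We take $x^*=0$. Brackets $\langle\cdot,\cdot\rangle$ denote sums over $J$.

For a nonempty open cone $\Omega\subseteq\mathbb R_{>0}^J$, let $R_\Omega(t)$ be the image under $\pi$ of the set

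$$
u_j\in[\tfrac12,1]\ \ (j\notin J),\qquad(-\ln u_j)_{j\in J}\in\Omega,\qquad t/2\le\prod_{j\in J}u_j^{B_j}\le t .
$$

On this image $\Delta\asymp t$, and integration of the Jacobian gives

$$
\operatorname{vol}R_\Omega(t)\asymp t^\lambda\ln^\beta(1/t). \tag{10}
$$

**Lemma 3.** *For all $i$ and all $\omega\in\mathbb R_{>0}^J$, we have $\langle C_i,\omega\rangle<\frac12\langle B,\omega\rangle$.*

*Proof.* Otherwise, by linearity, $\langle C_i,\omega\rangle\ge\frac12\langle B,\omega\rangle$ holds on some open cone $\Omega$. Then $R_\Omega(t)$ lies within $O(\sqrt t)$ of $\partial F$. The last assertion of Lemma 1 and the counting in Lemma 2 give

$$
\operatorname{vol}R_\Omega(t)\lesssim t^{d/2}\sum_{G\subsetneq F}t^{-\dim G/2}V_G(Ct).
$$

By the minimality of $F$, the right side is $o(t^\lambda\ln^\beta(1/t))$. This contradicts (10). □

Fix a positive integer vector $\omega$ indexed by $J$, and set $\omega_j=0$ for $j\notin J$. Put

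$$
q=\langle\nu,\omega\rangle,\qquad b=\langle B,\omega\rangle/q .
$$

For $c\in[\frac12,1]^d$, consider the arc $\sigma\mapsto\pi((c_j\sigma^{\omega_j})_j)$. Parametrized by its coordinate $y$, it becomes an arc $\gamma_c(y)$. This is a convergent power series in $y^{1/q}$ whose coefficients are analytic in $c$. Write $\operatorname{ord}$ for the least exponent of $y$ in a series. By (5) and Lemma 3, uniformly in $c$,

$$
|\gamma_c|\asymp y,\qquad\Delta(\gamma_c)\asymp y^b,\qquad z_i(\gamma_c)\asymp y^{\kappa_i}\ \text{ with }\kappa_i<b/2. \tag{11}
$$

Let $E_r$ be the set swept out as $c$ varies with $\sigma=r^{1/q}$ fixed. On $E_r$ we have $y\asymp r$, and

$$
\operatorname{vol}E_r\asymp\sigma^{\langle A,\omega\rangle}=r^{\lambda b}. \tag{12}
$$

Projecting one arc to the $y$-axis in (9) gives

$$
\alpha\ge\tfrac12-\tfrac1b. \tag{13}
$$

If $\alpha=0$, then $b\le2$ for every $\omega$. Thus $R_\Omega(t)$ lies in a ball of radius $O(\sqrt t)$, and (10) gives $\beta=0$.

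It remains to treat $0<\alpha<1/2$, which we assume in Lemmas 4 and 5. Since $\operatorname{vol}E_r\lesssim r^d$, (12) gives $b>2$.

Nonnegativity of $\Delta$ on $F$ and Taylor's formula imply, for $x\in F$,

$$
\Delta(x)\lesssim\rho^2\ \text{ and }\ \operatorname{dist}(x,\partial F)\gtrsim\rho\quad\Longrightarrow\quad|\nabla\Delta(x)|\lesssim\rho. \tag{14}
$$

In particular, $\nabla\Delta(\gamma_c)=O(y^{b/2})=o(y)$. Hence $\nabla\Delta(0)=0$, and the tangent of each arc lies in $W$. It follows that $y$ is one of the coordinates on $W$.

### 4.2. The Kernel of the Hessian

Fix one arc $\gamma=\gamma_c=ye+o(y)$. Write $\gamma=\gamma_0+\xi$, where $\gamma_0$ collects the terms with integer exponents. Let $\mu=\operatorname{ord}\xi\in(1,\infty]$. The $y$-coordinate of $\xi$ is zero. The next lemma shows that deleting all fractional powers preserves near-optimality of the objective value.

**Lemma 4.** *We have*

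$$
\Delta(\gamma_0)=O(y^b),\qquad\nabla\Delta(\gamma_0)=O(y^{b/2}),\qquad H\xi=O(y^{b/2}). \tag{15}
$$

*If $\mu<\infty$, then also $\alpha\ge1-(1+\mu)/b$ and $b<2\mu+2$.*

*Proof.* We may assume $\xi=y^\mu e'+o(y^\mu)$ with $e'\ne0$. The $y$-coordinates of $e$ and $e'$ are $1$ and $0$, so these vectors are independent. In the expansion

$$
\nabla\Delta(\gamma)=\nabla\Delta(\gamma_0)+H\xi+O(y^{\mu+1}),
$$

the first term on the right has only integer exponents and the second has only noninteger exponents. They cannot cancel, so

$$
\nabla\Delta(\gamma_0),\ H\xi=O(y^{b/2}+y^{\mu+1}). \tag{16}
$$

For $1\le j\le q-1$, let $\xi_j$ collect the terms of $\xi$ with exponents in $j/q+\mathbb Z$. Put

$$
\gamma^\theta=\gamma_0+\sum_j\theta_j\xi_j,\qquad\theta\in\mathbb C^{q-1}.
$$

Because $z_i$ is affine, the leading term of $z_i(\gamma^\theta)$ is that of $z_i(\gamma)$ multiplied by $1$ or by one $\theta_j$. Thus $\gamma^\theta(y)\in F$ for $\theta\in[\frac12,2]^{q-1}$ and small $y$.

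Write $\Delta(\gamma^\theta)=G(\theta)y^\kappa+\cdots$, where $G$ is the first coefficient that is not identically zero. It is a real polynomial of degree at most $\kappa/\mu$. We claim that

$$
\kappa\ge b':=\min\{b,2\mu+2\}. \tag{17}
$$

Suppose not. Then $\deg G\le3$. Moreover, $G(\mathbf 1)=0$ and $G\ge0$ at real points near $\mathbf 1$, so $\nabla G(\mathbf 1)=0$. For a $q$th root of unity $\zeta$, the substitution $y^{1/q}\mapsto\zeta y^{1/q}$ gives

$$
G(\zeta\theta_1,\zeta^2\theta_2,\dots,\zeta^{q-1}\theta_{q-1})=\zeta^{q\kappa}G(\theta).
$$

Therefore $G$ and $\nabla G$ vanish at all $q$ points $\theta^\zeta=(\zeta,\dots,\zeta^{q-1})$. By the Vandermonde determinant, these points affinely span $\mathbb C^{q-1}$. If $\deg G\le2$, the affine map $\nabla G$ would vanish identically, and so would $G$. Hence $\deg G=3$, which forces

$$
3\mu\le\kappa<b,\qquad\mu<2 .
$$

Let $\Delta_3$ be the cubic Taylor term of $\Delta$ at $0$, and take $\zeta$ primitive. On the line $\theta=\mathbf 1+\tau(\theta^\zeta-\mathbf 1)$, the cubic $G$ has two double zeros and so vanishes identically. On that line, $\Delta(\gamma^\theta)$ therefore has order greater than $3\mu$. Its coefficient of $\tau^3$ is

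$$
(\zeta^{q\mu}-1)^3\Delta_3(e')y^{3\mu}+o(y^{3\mu}).
$$

Since $\mu\notin\mathbb Z$, we obtain $\Delta_3(e')=0$.

It follows that the coefficient of $\tau^i$ in $\Delta(\gamma_0+\tau\xi)$ is $O(y^{3\mu})$ for $i\le2$ and $o(y^{3\mu})$ for $i=3$. Fix a real $\eta$, and put

$$
x(y)=\gamma_0+\eta y^{1-\mu}\xi=y(e+\eta e')+o(y).
$$

The coefficient bounds and the $O(y^4)$ Taylor remainder give $\Delta(x(y))=o(y^3)$. On the other hand, (16) and $H\gamma_0=\nabla\Delta(\gamma_0)+O(y^2)$ give

$$
Hx(y)=O(y^{b/2+1-\mu}+y^2)=o(y^{3/2}).
$$

So $H(e+\eta e')=0$, and the quadratic Taylor term at $x(y)$ is $O(|Hx(y)|^2)=o(y^3)$. Consequently $\Delta_3(e+\eta e')=0$ for every $\eta$, and $\Delta=O(|x|^4)$ on the plane spanned by $e,e'$.

Since $\mu<2$, we have $\gamma=ye+y^\mu e'+o(y^\mu)$. Each constraint active at $0$ therefore satisfies either $z_i(e)>0$ or $z_i(e)=0\le z_i(e')$. Thus $F$ contains the sector of points $y(e+\eta e')$ with small $y,\eta\ge0$. Its part with $y\le r$ has area $\asymp r^2$ and $\Delta\lesssim r^4$. By (9), $\alpha\ge1/2$. This contradiction proves (17).

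The points $\gamma_0(y)+\tau\xi(y)$, with $r\le y\le2r$ and $1\le\tau\le2$, are feasible and have $\Delta\lesssim r^{b'}$. Their image under the map $x\mapsto(y,e'\cdot x)$ has area $\gtrsim r^{1+\mu}$. Hence $\alpha\ge1-(1+\mu)/b'$ by (9). Since $\alpha<1/2$, we conclude that $b'=b<2\mu+2$. Taking $\theta=0$ and using (16) now proves (15). □

**Lemma 5.** *The dimension $k$ of $W$ is $1$ or $2$.*

*Proof.* We know that $k\ge1$. Let $l\ge1$ be the largest integer below $b/2$. Lemma 4 gives $\mu>l-1$. Since $\gamma_0$ is analytic in $y$, orders along it are integers, and (15) yields

$$
\Delta(\gamma_0)=O(y^{2l+1}),\qquad\nabla\Delta(\gamma_0)=O(y^{l+1}).
$$

The Hessian within distance $O(y)$ of $0$ is $H+O(y)$. Thus, for bounded $w\in W$,

$$
\Delta(\gamma_0+y^lw)=O(y^{2l+1}). \tag{18}
$$

We next find an open set of $w$ for which these points are feasible. Let $\xi^-$ be the part of $\xi$ with exponents below $b/2$. By (15), its coefficients lie in $W$. For a small fixed $y_0>0$, put $w_0=y_0^{-l}\xi^-(y_0)$. Denote the linear part of $z_i$ by $\dot z_i$.

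If $\operatorname{ord}z_i(\gamma)\le l-1$, its positive leading term comes from $\gamma_0$, and replacing $\xi$ by $y^lw$ does not change that term. Otherwise, $z_i(\gamma_0)=p_iy^l+O(y^{l+1})$ for some real $p_i$. The part of $z_i(\gamma)$ with exponents below $b/2$ is then

$$
p_iy^l+\dot z_i(\xi^-(y)).
$$

By (11), it is positive for small $y$. Evaluation at $y_0$ gives $p_i+\dot z_i(w_0)>0$.

Hence $\gamma_0(y)+y^lw\in F$ for all small $y$ and all $w$ in a fixed ball about $w_0$ in $W$. For $r\le y\le2r$, the projection of these points to $W$ contains $\gtrsim r^{1-l}$ disjoint balls of radius $\asymp r^l$. By (9) and (18),

$$
\alpha\ge\frac k2-\frac{1+(k-1)l}{2l+1}=\frac12+\frac{k-3}{4l+2}.
$$

Therefore $k\le2$. □

### 4.3. The Discrete Series

**Theorem 4.** *If $\alpha<1/2$, then $\alpha=1/2-1/n$ for an integer $n\ge2$, and $\beta=0$. Consequently, under the standing assumptions, exactly one of the alternatives in (2) holds.*

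*Proof.* The case $\alpha=0$ was settled in Section 4.1, so let $\alpha>0$. Write $x=(w,v)\in W\oplus W^\perp$. By the implicit function theorem, the equation $\partial_v\Delta=0$ defines an analytic graph

$$
\Sigma=\{v=\chi(w)\},\qquad\chi(w)=O(|w|^2).
$$

Put $\psi(w)=\Delta(w,\chi(w))=O(|w|^3)$. Points near $0$ that satisfy the hypotheses of (14) obey

$$
|v-\chi(w)|\lesssim\rho,\qquad|\psi(w)|\lesssim\rho^2. \tag{19}
$$

This applies on the arcs $\gamma_c$ with $\rho=y^{b/2}$. By Lemma 3, it also applies on $R_\Omega(t)$ with $\rho=\sqrt t$. Let $\hat\gamma_c$ be the arc in $\Sigma$ with the same $W$-component as $\gamma_c$. By (11) and (19), every $z_i$ has the same leading term on both arcs, so $\hat\gamma_c$ is feasible.

*Case 1: $k=1$.* The branch $y>0$ of $\Sigma$ is feasible, and the maximizer is isolated. Thus $|\psi(y)|\asymp|y|^n$ for an integer $n\ge b$, and (9) gives $\alpha\ge1/2-1/n$. By (19),

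$$
\operatorname{vol}R_\Omega(t)\lesssim t^{1/n+(d-1)/2}.
$$

Comparison with (10) gives $\alpha=1/2-1/n$ and $\beta=0$.

*Case 2: $k=2$.* Let $(y,s)$ be the coordinates on $W$, and write

$$
s(\gamma_c(y))=\sum_\kappa s_\kappa(c)y^\kappa .
$$

Since $E_r$ has positive volume, some coefficient depends on $c$. Let $a\ge1$ be the least exponent with such a coefficient. The projection of $E_r$ to $W$ has area $O(r^{1+a})$. Hence (12) and (19) give

$$
\alpha\le1-\frac{1+a}b. \tag{20}
$$

By Lemma 4, every arc has $\mu\ge a$. The terms below $y^a$ therefore form a polynomial $P(y)$ of degree less than $a$, independent of $c$. Set

$$
\tilde s=s-P(y),\qquad\psi=\sum_{i+j\ge3}\psi_{ij}\tilde s^iy^j,\qquad b(a')=\min\{ia'+j:\psi_{ij}\ne0\}.
$$

Here $\psi\not\equiv0$, again because the maximizer is isolated.

The coefficient $s_a(c)$ takes infinitely many values, and $\psi=O(y^b)$ along every arc. Thus $b(a)\ge b$. For $r\le y\le2r$, the feasible arcs $\hat\gamma_c$ have $\Delta\lesssim r^{b(a)}$. By the intermediate value theorem, their projection to $W$ has area $\gtrsim r^{1+a}$. Combining (9), (13), (20), and $\alpha<1/2$, we obtain

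$$
b(a)=b,\qquad\frac12-\alpha=\frac{2a+2-b}{2b},\qquad2a\le b<2a+2. \tag{21}
$$

If $a$ is an integer, so is $b$, and $1/2-\alpha$ equals $1/b$ or $1/(2b)$.

Suppose that $a$ is not an integer, and fix $c$ with $s_a(c)\ne0$. On $\Sigma$, for $|\tilde s|\le y$, the constraints have the form

$$
z_i=P_i(y)+L_i\tilde s+O(y|\tilde s|),
$$

with $P_i$ analytic and $L_i$ constant. Along $\hat\gamma_c$, each has order below $b/2<a+1$. Since $\operatorname{ord}P_i\ne a$, exactly one of the first two terms supplies the positive leading term. That term remains dominant when $a$ is replaced by any sufficiently close $a'$.

The points of $\Sigma$ with $\tilde s=\tau s_a(c)y^{a'}$ and $1\le\tau\le2$ are therefore feasible for small $y$. By (9), $\alpha\ge1-(1+a')/b(a')$, with equality at $a'=a$. Thus $a$ is a local maximizer of $b(a')/(1+a')$.

If only one pair $(i,j)$ attained $b(a)$, differentiation would give $i=j$. Then $\alpha=1-1/i\notin(0,1/2)$, which is impossible. So there are two such pairs $(i,j)$ and $(i',j')$ with $i>i'$. As $(i-i')a$ is an integer, $i-i'\ge2$. The inequalities $ia+j<2a+2$, $i+j\ge3$, and $a>1$ leave only $(i,j)=(2,1)$, or $(i,j)=(3,0)$ with $a<2$. By (21), the possibilities are as follows.

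| $(i,j)$ | $a$ | $b$ | $1/2-\alpha$ |
|---|---|---|---|
| $(2,1)$ | a half-integer | $2a+1$ | $1/(2b)$ |
| $(3,0)$ | $4/3$ | $4$ | $1/12$ |
| $(3,0)$ | $3/2$ | $9/2$ | $1/18$ |
| $(3,0)$ | $5/3$ | $5$ | $1/30$ |

In every case, $\alpha=1/2-1/n$ for an integer $n$.

It remains to show that $\beta=0$ in Case 2. We now vary the rational direction $\omega$. We have just seen that

$$
b=\langle B,\omega\rangle/\langle\nu,\omega\rangle\in\{n,\ n/2,\ 4,\ 9/2,\ 5\}.
$$

By continuity, $b$ is independent of $\omega$, and so is $a=(1-\alpha)b-1$. In particular, $y\asymp t^{1/b}$ on every $R_\Omega(t)$.

Fix one direction $\omega^0$ and its polynomial $P$. Let $m(\omega)$ be the least $\omega$-weight of a monomial in the power series $(s-P(y))\circ\pi$. This function is concave, hence continuous, on $\mathbb R_{>0}^J$. For rational $\omega$, the quotient $m(\omega)/\langle\nu,\omega\rangle$ is the order of $s-P(y)$ along $\gamma_c$ for generic $c$.

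The quotient equals $a$ at $\omega^0$, so nearby it exceeds every integer less than $a$. The polynomial attached to each nearby rational direction must therefore equal $P$, and the quotient must equal $a$. Thus $m(\omega)=a\langle\nu,\omega\rangle$ on an open cone $\Omega$. Absolute convergence of the series gives $|s-P(y)|\lesssim y^a$ on $R_\Omega(t)$. By (19),

$$
\operatorname{vol}R_\Omega(t)\lesssim t^{(1+a)/b+(d-2)/2}=t^\lambda ,
$$

and (10) gives $\beta=0$. The last assertion of the theorem follows from Theorem 2. □

### 4.4. Every Remaining Exponent Occurs

**Theorem 5.** *For every $N\ge3$, the exponents $\alpha$ of the instances of (FP) in $\mathbb R^N$ satisfying (E) form exactly the set*

$$
\left\{\frac12-\frac1n:n=2,3,\dots\right\}\ \cup\ \left(\mathbb Q\cap\left[\frac12,\frac N2\right]\right). \tag{22}
$$

*Every value other than $N/2$ is attained, with $\beta=0$, by a single product of ratios with rational data and a unique maximizer on a cube. The number of factors depends on the value.*

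*Proof.* Theorem 4 and (7) exclude all other values. We first realize the values below $N/2$ by a polynomial $Q$ in place of $\Delta$, on a small cube $[0,\delta]^N$.

The polynomial $x_1^n$, with $n\ge2$, has exponent $1/2-1/n$ on an interval. Exponents add when nonnegative polynomials in separate variables are added, because the covering numbers multiply up to constants. Hence $Q=x_1^n+\sum_{i\ge2}x_i^2$ gives the discrete series.

Next, for integers $a,k\ge1$ and $b\ge2a+2$, take

$$
Q=\big((x_2+x_3-x_1^a)^2+x_1^b\big)^k,\qquad r=\rho^{1/k}.
$$

Use the bi-Lipschitz coordinates $(x_1,\ x_2,\ x_2+x_3-x_1^a)$. In them, the set $\{x\ge0:Q\le\rho^2\}$ contains, and is contained in, rectangles with sides of orders $r^{2/b}$, $r^{2a/b}$, and $r$. All three are at least $\rho$. Thus $\beta=0$ and

$$
\alpha=\frac32-\frac{1+2(a+1)/b}{2k}.
$$

The number $2(a+1)/b$ ranges over $\mathbb Q\cap(0,1]$, so $\alpha$ ranges over $\mathbb Q\cap[\frac12,\frac32)$. For each further variable, add either $x_i^2$ or $x_i^n$ with $n$ large. The resulting translates of this interval cover $\mathbb Q\cap[\frac12,\frac N2)$.

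Each of these polynomials satisfies $Q\gtrsim|x|^L$ near $0$ in the nonnegative orthant, for some integer $L$. We construct a product of ratios $g$ with

$$
\ln g=-Q+O(|x|^{L+1}). \tag{23}
$$

For a linear form $\ell$ and $j\ge1$, the finite difference formula gives

$$
\ln\prod_{i=0}^j(1+i\ell)^{(-1)^{j-i}\binom ji}=(-1)^{j-1}(j-1)!\,\ell^j+O(|x|^{j+1}). \tag{24}
$$

By polarization, every rational form of degree $j$ is a rational combination of $j$th powers of rational linear forms. Rescaling those linear forms makes all coefficients integer multiples of $(j-1)!$.

Start with $g=\prod_i(1+x_i)^{-1}$. For $j=1,\dots,L$ in turn, multiply $g$ by integer powers of the products in (24) to correct the degree-$j$ term of $\ln g$. This yields (23). Padding with constant factors puts $g$ in the form (1) with $p=1$.

For small rational $\delta$, all factors are positive and $1-g\asymp Q$ on $[0,\delta]^N$. So $0$ is the unique maximizer, and $g$ has the required $(\alpha,\beta)$. The denominators $1+x_i$ ensure (E).

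Finally, the constant function

$$
g=\sum_{i=1}^N\left(\frac{1+x_i}{2+x_i}+\frac1{2+x_i}\right)
$$

on $[0,1]^N$ satisfies (E) and has $\alpha=N/2$. □

## 5. Examples

In each example, $D=X^0$ is the unit cube and the denominator gradients span the space. Both Theorem 2 and Theorem 3 therefore apply.

**Example 1 (the smallest positive exponent).** Let

$$
g_3(x)=\frac{(1+3x)^2}{(1+x)^2(1+4x)}=1-\frac{4x^3}{(1+x)^2(1+4x)}.
$$

Here $\Delta\asymp x^3$, so $T(\varepsilon)\asymp\varepsilon^{-1/6}$. This disproves the logarithmic bound of [1, Theorem 5] with $N=p=1$ and $m=3$.

**Example 2 (the last row of the table).** Let

$$
g_5(x)=\frac{(1+4x)(1+8x)(1+16x)(1+17x)}{(1+x)(1+2x)(1+10x)(1+14x)(1+18x)}.
$$

The coefficients form a classical Prouhet–Tarry–Escott pair, and the denominator exceeds the numerator by $5040x^5$. For $g=g_3(x_1)+g_5(x_2)$, we have $\Delta\asymp x_1^3+x_2^5$. Hence $T(\varepsilon)\asymp\varepsilon^{-7/15}$, which is the case $n=30$.

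**Example 3 (a logarithm at the threshold).** With $(c_0,c_1,c_2)=(1,-2,1)$, let

$$
g=\prod_{i,j=0}^2(1+ix_1+jx_2)^{c_ic_j}.
$$

Then $\ln g$ is a fourth finite difference of the logarithm, with steps $x_1,x_1,x_2,x_2$. The fourth derivative of the logarithm is negative, so $\Delta\asymp x_1^2x_2^2$. Thus $V_D(t)\asymp t^{1/2}\ln(1/t)$, and $T(\varepsilon)\asymp\varepsilon^{-1/2}\ln(1/\varepsilon)$. The conclusion $\beta=0$ of Theorem 4 therefore does not extend to $\alpha=1/2$.

## 6. Conclusions

Under condition (E), the iteration exponents of the algorithm of [1] in each dimension $N\ge3$ are exactly the numbers in (22). No such instance has a complexity strictly between logarithmic and $\varepsilon^{-1/6}$. The exponent $1/2$ is a sharp threshold: below it the exponents are discrete and positive ones carry no logarithmic factor, while both properties fail from $1/2$ onward. When the denominator gradients span the space, improving a positive exponent requires different bounds, since other branching rules cannot do it.

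These results concern a fixed instance as $\varepsilon\to0$, and we have not estimated the constants in terms of the input size. We have also not determined which logarithmic powers can accompany a given $\alpha\ge1/2$.
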